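\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\def\RR{\mathbb{R}}
\def\X{\mathcal{X}}
\def\N{\mathcal{N}}
\def\HK{\mathcal{H}_K}
\def\ii{\mathrm{i}}
\def\Hil{\mathsf{H}}

\title{Eigenfunction Moments and the Smoothness of\\ Translation Invariant Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A well known analysis of distributed kernel ridge regression assumes that the eigenfunctions of the kernel have uniformly bounded moments of some order $2k$. We determine how smooth a kernel can be under this assumption when $k>2$. For translation invariant kernels with an essentially decreasing spectral density, the assumption forces the spectral mass beyond frequency $t$ to be at least $\exp(-Ct^{1/(k-1)})$, and it limits the decay of the eigenvalues accordingly. This holds for every bounded input density on every compact subset of $\RR^d$. In particular, Gaussian kernels and inverse multiquadrics never satisfy the assumption for such inputs. The exponent is sharp for all $k$ and $d$: explicit non-periodic $C^\infty$ kernels, whose spectral densities decay like a stretched exponential of order $a$, satisfy the assumption on the cube exactly when $k\le 1+1/a$. The negative result is obtained by sliding balls against the leverage measure, and the positive one by a Wiener--Hopf factorization.
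\end{abstract}

\section{Introduction and the Eigenfunction Assumption}

Distributed learning with regularized least squares splits a sample among several machines, runs kernel ridge regression on each part, and averages the results. \citet{ZDW} showed that this procedure attains minimax rates under a moment condition on the eigenfunctions of the kernel. \citet{LGZ} then obtained error bounds without that condition. How much was gained by removing it depends on which kernels satisfy it.

Let $K$ be a Mercer kernel on a compact set $\X$, with reproducing kernel Hilbert space $(\HK,\|\cdot\|_K)$, and let $\rho_X$ be the input distribution. Write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$ and $K_x=K(\cdot,x)$. The integral operator $L_Kf=\int_\X K_xf(x)\,d\rho_X$ has positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. We say that $(K,\rho_X)$ satisfies the \emph{eigenfunction assumption with exponent $k$} if the corresponding eigenfunctions $\phi_i$ can be chosen orthonormal in $L^2_{\rho_X}$ so that, for some $A<\infty$,
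\begin{equation}\label{Ek}
\int_\X|\phi_i|^{2k}\,d\rho_X\le A^{2k},\qquad i=1,2,\ldots.
\end{equation}
\citet[Section 3]{LGZ} discuss this condition for $k>2$. They name two situations in which it is known, Sobolev spaces with Lebesgue measure and periodic kernels, and they ask about the Gaussian kernel and about further examples.

Outside the periodic case, those examples have finite smoothness. This suggests a quantitative question which does not seem to have been raised: \emph{given $k$, how smooth can a kernel satisfying (\ref{Ek}) be?} Error analysis usually treats the exponent $k$ and the decay of the eigenvalues as independent hypotheses. We show that for a broad class of translation invariant kernels they constrain each other, and that the critical spectral decay is $\exp(-|\xi|^{1/(k-1)})$. This settles the Gaussian case negatively for all bounded input densities with compact support, and it produces examples of neither of the two known kinds.

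\section{Main Results}

Throughout, $\X$ is a compact subset of $\RR^d$, and $|E|$ is the Lebesgue measure of a set $E$. Our only condition on the input distribution is that its density is bounded: for some $\Lambda<\infty$,
\begin{equation}\label{density}
\rho_X(E)\le\Lambda|E|\qquad\hbox{for all Borel sets } E .
\end{equation}
We consider kernels
\begin{equation}\label{kernel}
K(x,y)=\frac1{(2\pi)^d}\int_{\RR^d}w(\xi)e^{\ii\xi\cdot(x-y)}\,d\xi
\end{equation}
with an even spectral density $w:\RR^d\to[0,\infty]$ such that $0<\int w<\infty$. We assume that $w$ is essentially decreasing, meaning that for some $b\ge1$,
\begin{equation}\label{decreasing}
w(\xi)\le b\,w(\eta)\qquad\hbox{whenever }|\xi|\ge b|\eta| .
\end{equation}
This holds if $w$ is a non-increasing function of some norm of $\xi$. It therefore covers Gaussian kernels and their scale mixtures, such as Mat\'ern kernels and inverse multiquadrics, as well as the sinc kernel. Smoothness is measured by the spectral tail
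$$
T(t)=\int_{|\xi|>t}w(\xi)\,d\xi,\qquad t\ge0 .
$$

\subsection{Limits on Smoothness Imposed by the Assumption}

Our first main result is proved in Section \ref{necessity}.

\begin{theorem}\label{main1}
Assume (\ref{density}), (\ref{kernel}) and (\ref{decreasing}). If (\ref{Ek}) holds for some $2<k<\infty$, then there is a constant $C$ such that
\begin{equation}\label{tailbound}
T(t)\ge\exp\bigl(-Ct^{\frac1{k-1}}\bigr),\qquad t\ge1,
\end{equation}
and
\begin{equation}\label{eigenbound}
\sum_{j>i}\lambda_j\ge\exp\bigl(-Ci^{\frac1{d(k-1)}}\bigr),\qquad i\ge1 .
\end{equation}
\end{theorem}

The set $\X$ is arbitrary and may have empty interior, and the density may vanish in any manner. For analytic kernels the failure of (\ref{Ek}) begins immediately above the fourth moment.

\begin{corollary}\label{analytic}
Assume (\ref{density}), (\ref{kernel}), (\ref{decreasing}) and $\limsup_{t\to\infty}t^{-1}\log(1/T(t))>0$. Then for every orthonormal choice of eigenfunctions, the family $\{\phi_i^4\}$ is not uniformly integrable with respect to $\rho_X$. In particular, (\ref{Ek}) fails for every $k>2$. This applies to the kernels $\exp(-|x-y|^2/s^2)$ and $(1+|x-y|^2/s^2)^{-\beta}$ for all $s,\beta>0$.
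\end{corollary}

\subsection{Kernels Attaining the Critical Smoothness}

For $0<a<1$ and $\tau>0$, let $K_{a,\tau}$ be the kernel (\ref{kernel}) with
\begin{equation}\label{example}
w(\xi)=\prod_{l=1}^d\exp\bigl(-\tau(1+\xi_l^2)^{a/2}\bigr).
\end{equation}
It is infinitely differentiable and tends to zero as $|x-y|\to\infty$. Since
\begin{equation}\label{sandwich}
e^{-\tau d}e^{-\tau d|\xi|^a}\le w(\xi)\le e^{-\tau|\xi|^a},
\end{equation}
it satisfies (\ref{decreasing}). Our second main result, proved in Section \ref{sufficiency}, finds all its admissible exponents.

\begin{theorem}\label{main2}
Let $0<a<1$, $\tau>0$ and $1\le k<\infty$, and let $\rho_X$ be uniform on $[0,1]^d$. Then $(K_{a,\tau},\rho_X)$ satisfies (\ref{Ek}) if and only if
$$
k\le1+\frac1a .
$$
\end{theorem}

Taking $a=1/(k-1)$ shows that both conclusions of Theorem \ref{main1} are sharp up to the constant in the exponent.

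\begin{corollary}\label{sharp}
For every $d\ge1$ and $2<k<\infty$ there is a pair $(K,\rho_X)$ satisfying (\ref{Ek})--(\ref{decreasing}) such that, for some $c,C>0$ and all $t,i\ge1$,
$$
T(t)\le C\exp\bigl(-ct^{\frac1{k-1}}\bigr),\qquad
\sum_{j>i}\lambda_j\le C\exp\bigl(-ci^{\frac1{d(k-1)}}\bigr).
$$
\end{corollary}

\begin{remark}
Some condition like (\ref{decreasing}) is needed. Periodic kernels, whose spectral measures are discrete, can have bounded eigenfunctions together with arbitrarily fast eigenvalue decay.
\end{remark}

\begin{remark}
We do not claim that (\ref{tailbound}) implies (\ref{Ek}) for every kernel and input distribution. We also leave open the endpoint $k=2$: Corollary \ref{analytic} excludes uniform integrability of the fourth powers, but not boundedness of their integrals.
\end{remark}

\section{Comparisons and Discussion}

\citet{ZDW} assume (\ref{Ek}) with $k\ge2$, and their bounds on the number of machines grow with the sample size when $k>4$. One of their corollaries, presented with the Gaussian kernel as its example, combines (\ref{Ek}) with the decay $\lambda_i\le c_1\exp(-c_2i^2)$. By (\ref{eigenbound}), these two hypotheses are incompatible in our setting for every $k>2$. This concerns the hypotheses only and does not contradict the rates. It shows that removing the assumption, as \citet{LGZ} did, is necessary if the theory is to cover the Gaussian kernel with a bounded input density of compact support.

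The earlier results on the size of eigenfunctions that we know in learning theory concern the supremum norm. \citet{Zhou02} gave a particular $C^\infty$ kernel whose eigenfunctions are not uniformly bounded. \citet{BP} ruled out uniformly bounded Mercer expansions on the whole line for radial kernels vanishing at infinity. For the Gaussian kernel on the cube, with a density bounded above and below, \citet{DP} proved the upper bound $\|\phi_i\|_\infty=O(i^2)$. A large supremum norm needs only one bad point. To violate (\ref{Ek}) one needs a bad set of sufficient probability, and Theorem \ref{main2} shows that infinite smoothness alone does not produce such a set. The recent estimates of \citet{JAT} treat similar regimes of spectral decay, but concern the largest effective dimension and information gain.

The order four has a classical counterpart. Normalized Legendre polynomials are bounded in $L^q$ exactly for $q<4$; see \citet{NR}. \citet{MNT} proved lower bounds of this kind for orthonormal polynomials whose weight is positive almost everywhere on an interval. Our negative results hold for kernels, in every dimension, with no positivity or regularity condition on the input distribution.

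We borrow several ideas. The variational formula for the leverage function was used by \citet{PBV}, who found its asymptotics inside the support for Sobolev-type kernels and left the boundary open. Products of needle polynomials are a standard way to estimate Christoffel functions at boundary points and corners; see \citet{CD}. Measuring a contact set by its set of normal directions is the idea of the Aleksandrov--Bakelman--Pucci estimate \citep{CC}. The step we add is to stop each ball when it has captured a fixed amount of \emph{leverage}. This creates an artificial boundary adapted to $\rho_X$ and to the regularization parameter, so the true boundary plays no role. For Theorem \ref{main2} we use the classical reduction of a convolution equation on an interval to a Hankel equation \citep{BS}. Eigenfunctions on a half-line were computed by Wiener--Hopf factorization in \citet{Kwasnicki}, for a different class of symbols. Here the factorized symbol varies over many orders of magnitude, and the sharp exponent comes from the curvature of its phase.

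It would be interesting to extend Theorem \ref{main1} to unbounded densities. The critical exponent should then change, since Chebyshev polynomials are uniformly bounded and orthogonal for the arcsine law.

\section{The Leverage Measure and Sliding Balls}\label{tools}

In this section and the next we assume (\ref{density}), (\ref{kernel}), (\ref{decreasing}) and $\X\subset\{|x|\le1/2\}$. The last condition costs nothing. A dilation preserves the eigenvalues and the distributions of the eigenfunctions, changes $\Lambda$, and rescales the argument of $T$. Constants $c,C>0$ may change from line to line, and in this section depend only on $d,b,\Lambda$. We write $B(z,r)$ for the open ball and $\sigma$ for surface measure on the unit sphere $\mathbb S$ (counting measure if $d=1$).

By (\ref{decreasing}), $w$ is bounded below near the origin. The Fourier transform of a compactly supported measure is entire, so $L_K$ is injective on $L^2_{\rho_X}$ and has infinitely many positive eigenvalues. For $\lambda>0$ define the \emph{leverage function} and the \emph{leverage measure} by
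$$
\N_x(\lambda)=\bigl\|(L_K+\lambda I)^{-1/2}K_x\bigr\|_K^2,\qquad
\mu_\lambda(E)=\int_{E\cap\X}\N_x(\lambda)\,d\rho_X(x).
$$
Functions in the null space of $L_K$ in $\HK$ vanish on the support of $\rho_X$. On that support we therefore have
\begin{equation}\label{series}
\N_x(\lambda)=\sum_i\frac{\lambda_i}{\lambda_i+\lambda}\phi_i(x)^2 .
\end{equation}
The total mass of $\mu_\lambda$ is the effective dimension $\N(\lambda)=\sum_i\lambda_i/(\lambda_i+\lambda)$. Our first lemma says that a set of small leverage can be deleted from the input space.

\begin{lemma}\label{delete}
If $\mu_\lambda(E)\le1/2$, then for all $f\in\HK$ and $x\in\X$,
$$
f(x)^2\le2\N_x(\lambda)\Bigl\{\Lambda\int_{\X\setminus E}f(y)^2\,dy+\lambda\|f\|_K^2\Bigr\}.
$$
\end{lemma}

\begin{proof}
Let $Q=\|f\|_\rho^2+\lambda\|f\|_K^2=\|(L_K+\lambda I)^{1/2}f\|_K^2$. The reproducing property and the Schwarz inequality give $f(x)^2\le\N_x(\lambda)Q$. Integrating over $E$ yields $\int_Ef^2d\rho_X\le Q/2$. Hence $Q\le2\{\int_{\X\setminus E}f^2d\rho_X+\lambda\|f\|_K^2\}$, and (\ref{density}) finishes the proof.
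\end{proof}

We shall delete $d$ balls whose boundaries pass through $x$. Given $\lambda,h>0$, define the closed set of available directions
\begin{equation}\label{directions}
\Theta(x)=\Bigl\{\theta\in\mathbb S:\ \mu_\lambda\bigl(B(x+h\theta,h)\bigr)\le\frac1{2d}\Bigr\}.
\end{equation}
The next lemma shows that many directions are available on average.

\begin{lemma}\label{sliding}
Let $\mathcal A=\{z\in\X:\mu_\lambda(B(z,2h))>\frac1{2d}\}$. Then
$$
\int\sigma(\Theta(x))\,d\mu_\lambda(x)\ge c\,h^{1-d}|\mathcal A| .
$$
\end{lemma}

\begin{proof}
We may assume that $\mathcal A$ is not empty. For $z\in\RR^d$ let $R(z)$ be the largest $r$ with $\mu_\lambda(B(z,r))\le\frac1{2d}$. It is finite, and absolute continuity gives $\mu_\lambda(B(z,R(z)))=\frac1{2d}$. The function $R$ is $1$-Lipschitz, is less than $2h$ on $\mathcal A$, and tends to infinity with $|z|$. Put $\mathcal C=\{z:2h\le R(z)\le3h\}$. A line parallel to the last axis which meets $\mathcal A$ meets $\mathcal C$ in length at least $h$, and meets $\mathcal A$ in length at most $1$. Thus $|\mathcal C|\ge h|\mathcal A|$.

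Let $\mathcal C_x=\{z\in\mathcal C:0<|z-x|<R(z)\}$. If $z\in\mathcal C_x$ and $\theta=(z-x)/|z-x|$, then
$$
B(x+h\theta,h)\subset B\bigl(z,\max\{|z-x|,2h\}\bigr)\subset B(z,R(z)),
$$
so $\theta\in\Theta(x)$. Polar coordinates about $x$ give $|\mathcal C_x|\le(3h)^d\sigma(\Theta(x))$. By Fubini's theorem,
$$
\frac{h|\mathcal A|}{2d}\le\int_{\mathcal C}\mu_\lambda\bigl(B(z,R(z))\bigr)\,dz=\int|\mathcal C_x|\,d\mu_\lambda(x)\le(3h)^d\int\sigma(\Theta(x))\,d\mu_\lambda(x). \qedhere
$$
\end{proof}

The more directions are available, the more sharply a polynomial can be concentrated outside the deleted balls. The following estimate is proved in the Appendix.

\begin{lemma}\label{needle}
There is $C_1\ge1$, depending only on $d$, with the following property. Let $M\ge1$ be an integer, $e^{-M}\le h\le1$, and $\Theta\subset\mathbb S$ closed and nonempty. Then there are $\theta^1,\ldots,\theta^d\in\Theta$ and a real polynomial $g$ of degree at most $C_1M/h$ such that $g(0)=1$, $\sup_{|y|\le1}|g(y)|\le e^{C_1M}$, and
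$$
\int_{B(0,1)\setminus\bigcup_jB(h\theta^j,h)}g(y)^2\,dy\le\frac{Ch^dM^{-2d}}{\max\{\sigma(\Theta),M^{1-d}\}} .
$$
\end{lemma}

To pass from polynomials to $\HK$ we use a smoothed spectral tail,
$$
S(n)=\int_{\RR^d}w(\xi)\min\{1,|\xi|/n\}^n\,d\xi,\qquad n=1,2,\ldots .
$$
It is positive and non-increasing. Splitting the integral at $|\xi|=n/2$ gives
\begin{equation}\label{ST}
S(n)\le T(n/2)+2^{-n}T(0).
\end{equation}
The next lemma is also proved in the Appendix.

\begin{lemma}\label{spectral}
There are constants $0<c_0\le1$ and $n_0$ such that the following hold.
\begin{description}
\item[(a)] $\sum_{j>(2n)^d}\lambda_j\le S(n)$ for every $n\ge1$.
\item[(b)] $\sum_{j>i}\lambda_j\ge c\,T(Ci^{1/d})$ for every $i\ge1$.
\item[(c)] Let $n\ge n_0$ and $S(2n)\le S(n)/2$. For every $x\in\X$ and every real polynomial $g$ of degree at most $c_0n$, there is $f\in\HK$ with $f(x)=g(x)$, $|f|\le|g|$ on $\X$, and
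$$
\|f\|_K^2\le\frac{Cn^d}{S(n)}\sup_{|y-x|\le1}g(y)^2 .
$$
\end{description}
\end{lemma}

\section{Deriving the Limits on Smoothness}\label{necessity}

Theorem \ref{main1} and Corollary \ref{analytic} both follow from one inequality. It says that a steep drop of the spectrum gives the leverage function a heavy tail.

\begin{proposition}\label{heavy}
There are positive constants $c,c_1,C_2,n_1$, depending only on $d,b,\Lambda$, with the following property. Let $n\ge n_1$ and $M$ be integers such that
\begin{equation}\label{drop}
\log n\le M\le c_1n,\qquad S(2n)\le e^{-C_2M}S(n).
\end{equation}
Put $\lambda=S(2n)/n^d$ and $W(x)=\N_x(\lambda)/n^d$. Then
$$
\int W\,d\rho_X\le4^d+1\qquad\hbox{and}\qquad\int_{\{W\ge cM\}}W^2\,d\rho_X\ge c\,\frac Mn .
$$
\end{proposition}

\begin{proof}
By Part (a) of Lemma \ref{spectral}, $\N(\lambda)\le(4n)^d+S(2n)/\lambda=(4^d+1)n^d$. This is the first claim.

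Take $C_2=2C_1+3d$, $c_1=c_0/C_1$ and $h=M/(c_1n)$. Then $e^{-M}\le1/n\le h\le1$ and $C_1M/h=c_0n$. Define $\Theta(x)$ by (\ref{directions}), and consider $x\in\X$ with $\Theta(x)\ne\emptyset$. Lemma \ref{needle} provides $\theta^1,\ldots,\theta^d\in\Theta(x)$ and a polynomial $g$. Part (c) of Lemma \ref{spectral}, applied to $g(\cdot-x)$, provides $f\in\HK$ with $f(x)=1$, $|f|\le|g(\cdot-x)|$ and
$$
\lambda\|f\|_K^2\le Ce^{2C_1M}\frac{S(2n)}{S(n)}\le Ce^{-3dM}\le Ch^dM^{-2d}.
$$
The set $E=\bigcup_jB(x+h\theta^j,h)$ satisfies $\mu_\lambda(E)\le1/2$, and $\X$ has diameter at most $1$. Lemma \ref{delete} now gives
\begin{equation}\label{pointwise}
\N_x(\lambda)\ge c\,h^{-d}M^{2d}\max\{\sigma(\Theta(x)),M^{1-d}\}\qquad\hbox{if }\Theta(x)\ne\emptyset .
\end{equation}

Next we show that the set $\mathcal A$ of Lemma \ref{sliding} is large. A maximal $h$-separated subset of $\X\setminus\mathcal A$ has at most $Ch^{-d}$ points. The balls of radius $2h$ about these points cover $\X\setminus\mathcal A$, and each has $\mu_\lambda$-measure at most $\frac1{2d}$. Hence $\mu_\lambda(\X\setminus\mathcal A)\le Ch^{-d}$. For $x\in\X\setminus\mathcal A$ we have $\Theta(x)=\mathbb S$, so $\N_x(\lambda)\ge ch^{-d}M^{2d}$ by (\ref{pointwise}). It follows that $\rho_X(\X\setminus\mathcal A)\le CM^{-2d}$, which is at most $1/2$ if $n_1$ is large. By (\ref{density}), $|\mathcal A|\ge1/(2\Lambda)$.

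On the set $\Omega=\{x\in\X:\Theta(x)\ne\emptyset\}$, the bound (\ref{pointwise}) gives both $W\ge cM$ and $W(x)\ge cM^d\sigma(\Theta(x))$. Since $W\,d\rho_X=n^{-d}d\mu_\lambda$, Lemma \ref{sliding} yields
$$
\int_\Omega W^2\,d\rho_X\ge c\Bigl(\frac Mn\Bigr)^d\int\sigma(\Theta(x))\,d\mu_\lambda(x)\ge c\Bigl(\frac Mn\Bigr)^dh^{1-d}\ge c\,\frac Mn . \qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{main1}]
Constants may now depend on $K,\rho_X,k$ and $A$. If $n\ge n_1$ and (\ref{drop}) holds, then (\ref{series}), (\ref{Ek}) and Minkowski's inequality bound the $L^k_{\rho_X}$ norm of $W$ by $A^2(4^d+1)$. On the other hand, Proposition \ref{heavy} gives
$$
\int W^k\,d\rho_X\ge(cM)^{k-2}\,c\,\frac Mn .
$$
So (\ref{drop}) implies $M\le C_3n^a$ for some $C_3>0$, where $a=1/(k-1)\in(0,1)$.

For large $n$ the integer $M=\lfloor C_3n^a\rfloor+1$ satisfies the first condition in (\ref{drop}). It must therefore violate the second, so $S(2n)\ge\exp(-Cn^a)S(n)$. Multiplying these inequalities along powers of two gives $S(2^j)\ge\exp(-C2^{ja})$. Since $a<1$, (\ref{ST}) shows that $T(2^{j-1})\ge S(2^j)/2$ for large $j$. As $T$ is non-increasing, (\ref{tailbound}) follows. Part (b) of Lemma \ref{spectral} then gives (\ref{eigenbound}).
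\end{proof}

\begin{proof}[Proof of Corollary \ref{analytic}]
If $\log(S(n)/S(2n))=o(n)$, the iteration just used gives $\log(1/T(t))=o(t)$, contrary to the hypothesis. Hence there is $\eta>0$ such that (\ref{drop}) holds with $M=\lfloor\eta n\rfloor$ for infinitely many $n$. For these $n$, Proposition \ref{heavy} and Markov's inequality show that $E_n=\{W\ge cM\}$ satisfies $\rho_X(E_n)\le C/n$ and $\int_{E_n}W^2d\rho_X\ge c$, with constants depending on $\eta$. By (\ref{series}), $W$ is at most $4^d+1$ times a convex combination of the functions $\phi_i^2$. Jensen's inequality gives $\sup_i\int_{E_n}\phi_i^4\,d\rho_X\ge c$, so $\{\phi_i^4\}$ is not uniformly integrable.

It remains to check the examples, and we may take $s=1$. The kernel $e^{-r|x-y|^2}$ has a radially decreasing spectral density with tail at most $Ce^{-t^2/(8r)}$, where $C$ depends only on $d$. The kernel $(1+|x-y|^2)^{-\beta}$ is the mixture of these kernels with weight $r^{\beta-1}e^{-r}/\Gamma(\beta)$. Since $r/2+t^2/(8r)\ge t/2$, its tail is $O(e^{-t/2})$.
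\end{proof}

\section{Proof of Moment Bounds for the Critical Kernels}\label{sufficiency}

We first prove a more precise bound in one dimension. Here constants may depend on $a,\tau$ and $k$.

\begin{theorem}\label{oned}
Let $d=1$, $K=K_{a,\tau}$, $2<k<\infty$, and let $\rho_X$ be uniform on $[0,1]$. Every eigenfunction $\phi$ with $\|\phi\|_\rho=1$ and eigenvalue $\lambda$ satisfies
$$
\int_0^1|\phi|^{2k}\,dx\le C\Bigl\{1+\bigl(\log(1/\lambda)\bigr)^{k-1-\frac1a}\Bigr\}.
$$
\end{theorem}

Write $\hat f(\xi)=\int f(x)e^{\ii\xi x}dx$, and $\check F$ for the inverse transform. Let $H^2_+$ and $H^2_-$ be the transforms of $L^2(0,\infty)$ and $L^2(-\infty,0)$, and let $P_-$ be the orthogonal projection onto $H^2_-$. Let $H^\infty$ be the space of bounded analytic functions in the upper half-plane. The Hilbert transform $\Hil f(\xi)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{f(t)}{\xi-t}dt$ is bounded on $L^p(\RR)$ for $1<p<\infty$, and $f+\ii\Hil f\in H^2_+$ for $f\in L^2(\RR)$. For these facts and for outer functions, see \citet[Chapters II and III]{Garnett}.

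Put $\psi(\xi)=\tau(1+\xi^2)^{a/2}$, so that $w=e^{-\psi}$. For a large real number $n$, set
$$
M=\psi(n),\qquad\lambda=e^{-M},\qquad h=M/n .
$$
Then $M$ is of order $n^a$, and we may assume $h\le1\le M$. On $[n/2,2n]$ the derivative $\psi'$ is of order $h$, and $\psi(\xi)-M\ge c|\xi|^a$ for $|\xi|\ge2n$. With $\delta=\bigl||\xi|-n\bigr|$, it follows that
\begin{equation}\label{gap}
|\psi(\xi)-M|\ge ch\delta\ \ \hbox{if }\delta\le n,\qquad
|\psi(\xi)-M|\ge c(h\delta)^a\ \ \hbox{if }\delta\ge1/h .
\end{equation}

The function
$$
G(\xi)=\frac{1-w(\xi)/\lambda}{\xi^2-n^2}
$$
is even, smooth and positive. The function $\ell(\xi)=\log\bigl((\xi^2+n^2)G(\xi)\bigr)$ and all its derivatives lie in $L^2(\RR)$. So $X=\exp\bigl((\ell+\ii\Hil\ell)/2\bigr)$ and $1/X$ both belong to $1+(H^2_+\cap H^\infty)$. Define
$$
Z=\frac X{n-\ii\xi}=\sqrt G\,e^{\ii\vartheta/2},\qquad
\vartheta=\Hil\ell+2\arctan(\xi/n),\qquad U=Z/\overline Z=e^{\ii\vartheta}.
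$$
The phase $\vartheta$ is odd, and $U+1\in L^2(\RR)$. We need two estimates that are uniform in $n$. Both are proved in the Appendix.

\begin{lemma}\label{hankel}
There are $C<\infty$ and $\gamma<1$ such that, for all large $n$ and all $f\in H^2_+$,
$$
\bigl\|P_-\bigl(e^{\ii\xi}(U+1)\bigr)\bigr\|_2\le C,\qquad
\bigl\|P_-\bigl(e^{\ii\xi}Uf\bigr)\bigr\|_2\le\gamma\|f\|_2 .
$$
\end{lemma}

\begin{lemma}\label{phase}
There are $C_*\ge2$ and $c>0$ such that, for all large $n$ and all $\delta\ge C_*/h$,
$$
\vartheta''(n+\delta)\ge c\,h\min\{\delta,n\}^2/\delta^3 .
$$
\end{lemma}

\begin{proof}[Proof of Theorem \ref{oned}]
Eigenspaces are finite dimensional and consist of continuous functions. We may thus assume that $\lambda=w(n)$ with $n$ large, and in particular that $C_*/h\le n$. The reflection $x\mapsto1-x$ commutes with $L_K$. By splitting $\phi$ into its symmetric and antisymmetric parts, we may also assume that $\phi$ is real and $\phi(1-x)=\varepsilon\phi(x)$ with $\varepsilon=\pm1$. Extend $\phi$ by zero, and write $K(x,y)=K_0(x-y)$ with $K_0$ a Schwartz function.

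\emph{The boundary value.} Differentiate $\lambda\phi=K_0*\phi$ on $[0,1]$, multiply by $(2x-1)\phi(x)$ and integrate. Since $K_0'$ is odd, this gives
$$
\lambda\bigl(\phi(0)^2-1\bigr)=\iint(x-y)K_0'(x-y)\phi(x)\phi(y)\,dx\,dy .
$$
The transform of $K_0(t)+tK_0'(t)$ is $-\xi w'=\xi\psi'w$, and $\xi\psi'w\le\psi w\le M(w+\lambda)$. Therefore
\begin{equation}\label{boundary}
\phi(0)^2\le\frac M{2\pi\lambda}\int(w+\lambda)|\hat\phi|^2\,d\xi=2M .
\end{equation}

\emph{A formula for $\hat\phi$.} The Schwartz function $\tilde\phi=\lambda^{-1}K_0*\phi$ equals $\phi$ on $[0,1]$. Let $u(x)=\tilde\phi(-x)$ for $x>0$ and $u(x)=0$ otherwise. By symmetry,
$$
(w/\lambda-1)\hat\phi=\overline{\hat u}+\varepsilon e^{\ii\xi}\hat u .
$$
Integration by parts shows that
$$
(n-\ii\xi)\hat u\in\phi(0)+H^2_+,\qquad(n-\ii\xi)\hat\phi\in\phi(0)(1-\varepsilon e^{\ii\xi})+H^2_+ .
$$
Hence $\hat u=Z\cdot(\phi(0)+\zeta)$ for some $\zeta\in H^2_+$. Using $w/\lambda-1=(n^2-\xi^2)Z\overline Z$ and dividing by $\overline Z$, we obtain
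\begin{equation}\label{WH}
(n^2-\xi^2)Z\hat\phi=\phi(0)+\overline\zeta+\varepsilon e^{\ii\xi}U\cdot(\phi(0)+\zeta).
\end{equation}
The left side is the product of $(n-\ii\xi)\hat\phi$ and $\frac{n^2-\xi^2}{(n-\ii\xi)^2}X\in1+(H^2_+\cap H^\infty)$. So it lies in $\phi(0)(1-\varepsilon e^{\ii\xi})+H^2_+$. Subtracting $\phi(0)(1-\varepsilon e^{\ii\xi})$ from (\ref{WH}) and applying $P_-$ gives
$$
\overline\zeta=-\varepsilon\phi(0)P_-\bigl(e^{\ii\xi}(U+1)\bigr)-\varepsilon P_-\bigl(e^{\ii\xi}U\zeta\bigr).
$$
By Lemma \ref{hankel} and (\ref{boundary}), $|\phi(0)|+\|\zeta\|_2\le C\sqrt M$.

Let $I_0=\{\xi:\bigl||\xi|-n\bigr|<1\}$. Put $F=\sqrt M/((n^2-\xi^2)Z)$ outside $I_0$ and $F=0$ on $I_0$. Then (\ref{WH}) reads
\begin{equation}\label{decomp}
\hat\phi=\hat\phi\,\mathbf 1_{I_0}+M^{-1/2}\bigl\{(\phi(0)+\overline\zeta)F+\varepsilon e^{\ii\xi}(\phi(0)+\zeta)\overline F\bigr\}.
\end{equation}
Outside $I_0$ we have $|F|^2=M/\bigl((\xi^2-n^2)(1-w/\lambda)\bigr)$. With $\delta=\bigl||\xi|-n\bigr|\ge1$, (\ref{gap}) gives
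\begin{equation}\label{amplitude}
|F(\xi)|\le\frac C\delta\ \ \hbox{if }|\xi|\le n+\frac{C_*}h,\qquad
|F(\xi)|^2\le\frac{CM}{\delta(n+\delta)}\ \ \hbox{if }|\xi|\ge n+\frac{C_*}h .
\end{equation}
In particular $\|F\|_2^2\le C+Ch\log n\le C$. By the Schwarz inequality, the terms of (\ref{decomp}) containing $\zeta$ have $L^1$ norm at most $C$. So does the first term, because $|\hat\phi|\le1$. These terms have uniformly bounded inverse transforms, whence
\begin{equation}\label{reduce}
\|\phi\|_{L^{2k}[0,1]}\le C+C\|\check F\|_{L^{2k}(\RR)} .
\end{equation}

\emph{The oscillatory term.} By (\ref{amplitude}), the restriction of $F$ to $|\xi|\le n+C_*/h$ is bounded in $L^{2k/(2k-1)}$. By the Hausdorff--Young inequality it contributes at most $C$ to $\|\check F\|_{2k}$. Since $F(-\xi)=\overline{F(\xi)}$, it remains to treat the restrictions $F_\delta$ of $F$ to the intervals $[n+\delta,n+2\delta)$, where $\delta=2^jC_*/h$ and $j\ge0$.

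We use van der Corput's lemma \citep[Chapter VIII, Section 1.2]{Stein}. It states that if $\varphi$ is real and smooth with $|\varphi''|\ge s>0$ on an interval, and $\alpha$ is smooth and monotone there, then $|\int\alpha e^{\ii\varphi}|\le Cs^{-1/2}\sup|\alpha|$ with an absolute constant. On our interval $F=-|F|e^{-\ii\vartheta/2}$, and $|F|$ is decreasing. Put $L=1+\delta/n$. Lemma \ref{phase}, (\ref{amplitude}) and the trivial bound by $\|F_\delta\|_1$ give
$$
\|\check F_\delta\|_\infty^2\le\frac{CM}{\delta(n+\delta)}\min\Bigl\{\delta^2,\frac{\delta^3}{h\min\{\delta,n\}^2}\Bigr\}\le C\min\{M,L\}.
$$
By Plancherel's theorem and (\ref{amplitude}), $\|\check F_\delta\|_2^2\le Ch/L$. Hence
$$
\|\check F_\delta\|_{2k}\le C\Bigl(\frac hL\min\{M,L\}^{k-1}\Bigr)^{\frac1{2k}} .
$$
The terms with $\delta\le n$ add up to at most $Ch^{1/(2k)}\log n\le C$. Since $k>2$, the remaining bounds increase geometrically while $L\le M$ and decrease geometrically afterwards. Their sum is at most $C(hM^{k-2})^{1/(2k)}$. Finally $hM^{k-2}=M^{k-1}/n\le CM^{k-1-1/a}$ and $M=\log(1/\lambda)$, so (\ref{reduce}) proves the theorem.
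\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
Let $k=1+1/a>2$. By Theorem \ref{oned}, the one-dimensional eigenfunctions are bounded in $L^{2k}$. Their $d$-fold tensor products form an orthonormal eigenbasis for (\ref{example}) on $[0,1]^d$, and the $L^{2k}$ norms multiply. So (\ref{Ek}) holds for this $k$, and hence for all smaller $k$. Conversely, (\ref{sandwich}) gives $T(t)\le C\exp(-ct^a)$. If $k>1+1/a$, this contradicts (\ref{tailbound}), so (\ref{Ek}) fails by Theorem \ref{main1}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{sharp}]
Take the pair in Theorem \ref{main2} with $a=1/(k-1)$. The bound on $T$ follows from (\ref{sandwich}). After a dilation, the bound on the eigenvalues follows from Part (a) of Lemma \ref{spectral} and (\ref{ST}).
\end{proof}

\section*{Appendix}

We use Chebyshev's growth bound: a real polynomial of degree at most $D$ that is bounded by $1$ in absolute value on $[-1,1]$ is bounded by $(2|t|)^D$ for $|t|\ge1$.

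\begin{proof}[Proof of Lemma \ref{needle}]
Let $p_M$ be the polynomial of degree $M-1$ defined by $p_M(\sin^2\alpha)=\sin^2(M\alpha)/(M\sin\alpha)^2$. Then $p_M(0)=1$ and
\begin{equation}\label{fejer}
0\le p_M(t)\le\min\{1,1/(M^2t)\},\qquad0\le t\le1 .
\end{equation}
If $t=-\sinh^2\alpha\ge-M^{-2}$, then $M|\alpha|\le1$, so $0\le p_M(t)=\sinh^2(M\alpha)/(M\sinh\alpha)^2\le\sinh^21<2$. Together with Chebyshev's bound, this gives
\begin{equation}\label{fejer2}
|p_M(t)|\le\frac4{1+M^2|t|}\ \ \hbox{on }[-M^{-2},1],\qquad|p_M(t)|\le(2+4|t|)^M\ \ \hbox{on }\RR .
\end{equation}

Write $u=(u',u_d)\in\RR^{d-1}\times\RR$ and $s=\max\{\sigma(\Theta),M^{1-d}\}$. The sphere is covered by the $2d$ sets $\{\pm\theta_l\ge d^{-1/2}\}$. After an orthogonal change of variables, we may assume that $\Theta_0=\Theta\cap\{\theta_d\ge d^{-1/2}\}$ is nonempty and $\sigma(\Theta_0)\ge\sigma(\Theta)/(2d)$. Let $V\subset\RR^{d-1}$ be the open $1/M$-neighborhood of $\{\theta'/\theta_d:\theta\in\Theta_0\}$. Central projection onto the plane $u_d=1$ does not decrease area, and $V$ contains a ball of radius $1/M$. So $|V|\ge cs$. Also $|v|\le\sqrt d+1$ on $V$.

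Choose $v^1,\ldots,v^d\in V$ for which $\Delta=|\det(v^j-v^d)_{j<d}|$ is at least half its supremum. By Cramer's rule, every $v\in V$ equals $v^d+\sum_{j<d}t_j(v^j-v^d)$ with $|t_j|\le2$. Hence $\Delta\ge4^{1-d}|V|\ge cs$. (If $d=1$, then $V$ is a point and $|V|=\Delta=1$.) Pick $\theta^j\in\Theta_0$ whose projection is within $1/M$ of $v^j$, and set
$$
q_j(u)=(d+1)|u|^2-u_d-v^j\cdot u' .
$$
If $u\notin B(\theta^j,1)$, then $2\theta^j\cdot u\le|u|^2$. Dividing by $2\theta^j_d$ gives $u_d+v^j\cdot u'\le\frac{\sqrt d}2|u|^2+|u|/M$. Thus
\begin{equation}\label{outside}
q_j(u)\ge|u|^2-|u|/M\ge-M^{-2},\qquad u\notin B(\theta^j,1).
\end{equation}

Let $r_0=1/(4(d+1))$. On the ball $|u|\le r_0$ we have $|q_j|\le1$ and $\partial q_d/\partial u_d\le-1/2$, while $q_j-q_d=(v^d-v^j)\cdot u'$. So the map $(q_1,\ldots,q_d)$ is injective on this ball, with Jacobian at least $\Delta/2$ in absolute value. For $P=\prod_jp_M(q_j)$, a change of variables together with (\ref{fejer2}) and (\ref{outside}) gives
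\begin{equation}\label{near}
\int_{B(0,r_0)\setminus\bigcup_jB(\theta^j,1)}P^2\,du\le\frac2\Delta\Bigl(\int_\RR\frac{16\,dt}{(1+M^2|t|)^2}\Bigr)^d\le\frac{CM^{-2d}}s .
\end{equation}
By (\ref{fejer2}) there is $C_0\ge1$, depending only on $d$, such that $|P(u)|\le(C_0(1+|u|))^{2dM}$ on $\RR^d$.

Now take $J=\lceil eC_0(1+1/r_0)/h\rceil$ and
$$
g(y)=P(y/h)\,p_J(|y|^2)^{dM}.
$$
Then $g(0)=1$ and $\deg g\le2dM(1+J)\le CM/h$. Let $y=hu$ with $|y|\le1$. If $|u|\le r_0$, then (\ref{fejer}) gives $|g(y)|\le|P(u)|\le(2C_0)^{2dM}$. If $|u|\ge r_0$, it gives
$$
|g(y)|\le\Bigl(\frac{C_0(1+|u|)}{Jh|u|}\Bigr)^{2dM}\le e^{-2dM}.
$$
By (\ref{near}), the first region contributes at most $Ch^dM^{-2d}/s$ to the integral in the lemma. The second contributes at most $Ce^{-4dM}\le Ch^dM^{-2d}$. Since $s\le C$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{spectral}]
Let $e_\xi(x)=e^{\ii\xi\cdot x}$. By (\ref{kernel}), every orthogonal projection $\Pi$ on the complexification of $L^2_{\rho_X}$ satisfies
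\begin{equation}\label{trace}
\mathrm{Tr}\bigl((I-\Pi)L_K\bigr)=(2\pi)^{-d}\int w(\xi)\|(I-\Pi)e_\xi\|_\rho^2\,d\xi .
\end{equation}

For Part (a), let $\Pi$ project onto the polynomials of degree less than $2n$. Its rank is at most $(2n)^d$, so the left side of (\ref{trace}) is at least $\sum_{j>(2n)^d}\lambda_j$. By Taylor's formula,
$$
\|(I-\Pi)e_\xi\|_\rho\le\min\Bigl\{1,\frac{(|\xi|/2)^{2n}}{(2n)!}\Bigr\}\le\min\{1,|\xi|/n\}^{2n}.
$$
So the right side is at most $S(n)$.

For Part (b), let $\Pi$ project onto the span of $\phi_1,\ldots,\phi_i$, and put $q(\xi)=\|\Pi e_\xi\|_\rho^2\in[0,1]$. Plancherel's theorem and (\ref{density}) give $\int q\le m:=(2\pi)^d\Lambda i$. Choose $t$ with $|B(0,t)|=2m$, and let $w_*=\inf_{B(0,t)}w$. By (\ref{decreasing}),
$$
\int_{|\xi|>bt}wq\le b\,w_*m\le b\int_{B(0,t)}w(1-q).
$$
Hence $T(bt)\le b\int w(1-q)$, which equals $b(2\pi)^d\sum_{j>i}\lambda_j$ by (\ref{trace}).

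For Part (c), note that $T(2n)\le S(2n)\le S(n)/2$. So the ball $|\xi|\le2n$ carries at least half of the integral defining $S(n)$. Thus there is $\xi_0\ne0$ such that $r=\min\{1,|\xi_0|/n\}$ satisfies $w(\xi_0)r^n\ge cS(n)/n^d$. By (\ref{decreasing}),
\begin{equation}\label{floor}
w(\eta)\ge c\,r^{-n}S(n)/n^d,\qquad|\eta|\le rn/b .
\end{equation}
Fix a real Schwartz function $\chi$ with $\chi(0)=1$, $|\chi(z)|\le\min\{1,1/(2|z|)\}$, and Fourier transform supported in a ball $B(0,C_4)$. A suitable dilate of the Fourier transform of an even probability density in $C_c^\infty$ has these properties. Let $D=\lfloor c_0n\rfloor$, with $c_0$ and $n_0$ chosen so that $C_4(D+1)\le n/b$ and $2D+d\le n$ for $n\ge n_0$. Define
$$
f(y)=g(y)\,\chi\bigl(r(y-x)\bigr)^{D+1}.
$$
Then $f(x)=g(x)$, $|f|\le|g|$, and $\hat f$ is supported in $|\eta|\le rn/b$. Let $g_*=\sup_{|y-x|\le1}|g(y)|$. Chebyshev's bound along lines through $x$ gives $|g(y)|\le g_*(2|y-x|)^D$ for $|y-x|\ge1$. Hence $|f(y)|\le g_*r^{-D}|\chi(r(y-x))|$ on $\RR^d$, and
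$$
\int_{\RR^d}f^2\,dy\le Cg_*^2r^{-2D-d}\le Cg_*^2r^{-n}.
$$
By (\ref{kernel}), the restriction of $f$ to $\X$ belongs to $\HK$, with $\|f\|_K^2\le(2\pi)^{-d}\int|\hat f|^2/w$. Now (\ref{floor}) and Plancherel's theorem give the stated bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{hankel}]
We mark the dependence on $n$ by a subscript and write $\langle\xi\rangle=(1+\xi^2)^{1/2}$. Factor $G_n(\xi)=\Phi(\psi(\xi)-M)\,D_n(\xi)$, where $\Phi(z)=(1-e^{-z})/z$ and
$$
D_n(\xi)=\frac{\psi(\xi)-\psi(n)}{\xi^2-n^2}=\frac{\tau a}2\int_0^1\bigl(s\langle\xi\rangle^2+(1-s)\langle n\rangle^2\bigr)^{\frac a2-1}ds .
$$
Every derivative of $\log\Phi$ of positive order is bounded on $\RR$. For $j\ge1$ we have $|\psi^{(j)}|\le C_j\langle\xi\rangle^{a-j}\le C_j\langle\xi\rangle^{j(a-1)}$. Differentiating under the integral gives $|D_n^{(j)}|\le C_j\langle\xi\rangle^{-j}D_n$. By the chain rule, uniformly in $n$,
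$$
|(\log G_n)^{(j)}(\xi)|\le C_j\langle\xi\rangle^{j(a-1)},\qquad j\ge1 .
$$
For $|\xi|<n$ we have $\log G_n=M-\psi+\log(1-e^{\psi-M})-\log(n^2-\xi^2)$. So $(\log G_n)^{(j)}\to-\psi^{(j)}$ pointwise as $n\to\infty$. Fix an integer $m$ with $2m(1-a)>1$. By dominated convergence, this limit also holds in $L^{2m/j}(\RR)$ for $1\le j\le m$.

Since $\Hil[\xi/(\xi^2+n^2)]=-n/(\xi^2+n^2)$, we have $\vartheta_n^{(j)}=\Hil[(\log G_n)^{(j)}]$ for $j\ge1$. Thus $\vartheta_n^{(j)}$ converges in $L^{2m/j}$ for $1\le j\le m$. As $\vartheta_n(0)=0$, the functions $\vartheta_n$ converge pointwise to the odd function $\vartheta_\infty$ with $\vartheta_\infty'=-\Hil\psi'$. Put $U_\infty=e^{\ii\vartheta_\infty}$. The derivative $U_n^{(m)}$ is $U_n$ times a fixed linear combination of products $\prod_l\vartheta_n^{(j_l)}$ with $\sum_lj_l=m$. By H\"older's inequality and dominated convergence, $U_n^{(m)}$ converges in $L^2$.

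Write $U_n+1=\hat v_n$. We have shown that $x^mv_n$ converges in $L^2$. The first bound of the lemma follows, because
$$
\bigl\|P_-\bigl(e^{\ii\xi}(U_n+1)\bigr)\bigr\|_2^2=2\pi\int_{-\infty}^{-1}|v_n|^2\,dx .
$$
For $n\le\infty$ define the contraction $\Gamma_nf=P_-(e^{\ii\xi}U_nf)$ on $H^2_+$. Then $\Gamma_n\to\Gamma_\infty$ strongly. For finite $n$, $\Gamma_n$ is unitarily equivalent, through the Fourier transform, to the integral operator with kernel $v_n(x-y-1)$, $x<0<y$. Hence
$$
\|\Gamma_n-\Gamma_{n'}\|_{HS}^2=\int_{-\infty}^{-1}(|x|-1)|v_n-v_{n'}|^2dx\le\|x^m(v_n-v_{n'})\|_2^2 ,
$$
and in the same way each $\Gamma_n$ is Hilbert--Schmidt. So $\Gamma_n\to\Gamma_\infty$ in norm, and $\Gamma_\infty$ is compact.

It remains to show that $\|\Gamma_\infty\|<1$. Otherwise the norm $1$ is attained, so $e^{\ii\xi}U_\infty f\in H^2_-$ for some nonzero $f\in H^2_+$. Since $\psi\ge0$ and $\int\psi(t)/(1+t^2)\,dt<\infty$, there is an outer function $Y\in H^\infty$ with $|Y|^2=w$ on $\RR$ and with argument
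$$
-\frac1{2\pi}\int_0^\infty\frac{\psi(\xi-t)-\psi(\xi+t)}t\,dt .
$$
This argument is odd and has derivative $-\frac12\Hil\psi'$, so $U_\infty=Y/\overline Y$. Multiplication by $\overline Y$ preserves $H^2_-$. Therefore $e^{\ii\xi}Yf\in H^2_-\cap H^2_+=\{0\}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{phase}]
We have $\ell=g_0+g_1+\log\bigl((\xi^2+n^2)/|\xi^2-n^2|\bigr)$, where
$$
g_0=\max\{M-\psi,0\},\qquad g_1=\log\bigl(1-e^{-|\psi-M|}\bigr).
$$
The last summand of $\ell$ is the real part of $\log\frac{(\xi+\ii n)^2}{\xi^2-n^2}\in H^2_+$, whose imaginary part for $\xi>n$ is $\pi-2\arctan(\xi/n)$. Hence $\vartheta=\Hil g_0+\Hil g_1+\pi$ on $(n,\infty)$.

Let $\xi=n+\delta$ with $\delta\ge2/h$, and put $\delta_*=\min\{\delta,n\}$. The function $g_0$ is nonnegative and supported in $[-n,n]$. Keeping only $n-\delta_*\le t\le n$ and using (\ref{gap}), we find
$$
(\Hil g_0)''(\xi)=\frac2\pi\int_{-n}^n\frac{g_0(t)}{(\xi-t)^3}\,dt\ge\frac{c\,h\delta_*^2}{\delta^3}.
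$$

By (\ref{gap}), $\|g_1\|_1\le C/h$. For $t\ge n$ and $1\le j\le3$ we have $|\psi^{(j)}(t)|\le Cn^{a-j}\le Ch^j$. The chain rule and (\ref{gap}) then give, for $|t-\xi|\le\delta/2$ and $0\le j\le3$,
$$
|g_1^{(j)}(t)|\le Ch^j\exp\bigl(-c(h\delta)^a\bigr)\le\frac C{h\delta^{j+1}} .
$$
Let $\eta$ be a smooth cutoff which equals $1$ within $\delta/4$ of $\xi$, vanishes beyond $\delta/2$, and satisfies $|\eta^{(j)}|\le C\delta^{-j}$ for $0\le j\le3$. Splitting $g_1=\eta g_1+(1-\eta)g_1$, we obtain
$$
|(\Hil g_1)''(\xi)|\le C\delta\,\|(\eta g_1)'''\|_\infty+\frac{C\|g_1\|_1}{\delta^3}\le\frac C{h\delta^3}.
$$
This is at most half the lower bound for $(\Hil g_0)''(\xi)$ once $h\delta_*=\min\{h\delta,M\}$ exceeds a constant. That is the case when $\delta\ge C_*/h$ and both $C_*$ and $n$ are large.
\end{proof}

\end{document}
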